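# The cost of convexity in sketch-and-solve for logistic and $\ell_1$ regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rows an oblivious sketch needs when logistic or $\ell_1$ regression is solved by minimizing a convex function of the sketched residual. With $d$ features and any fixed $\epsilon>0$, a $(1+\epsilon)$-approximation takes $d^{1+1/\epsilon+o(1)}$ rows. This holds for $\ell_1$ regression, and for logistic regression when the complexity measure $\mu$ grows slowly. Already for $\mu=9$, logistic regression needs $d^{\Omega(1/\epsilon)}$ rows. So the exponential dependence on $1/\epsilon$ in known sketches is necessary, and $d\,\mathrm{polylog}(d)$ rows cannot give a constant factor. The lower bound covers every sketching matrix and every convex objective chosen independently of the data.

## 1 Introduction

Sketch-and-solve is the simplest way to fit a model to streaming or distributed data. One multiplies the data by a random matrix with few rows and passes the result to a convex solver. For least squares, a number of rows polynomial in $d/\epsilon$ gives a $(1+\epsilon)$-approximation [16]. We ask what happens for logistic and $\ell_1$ regression.

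To state the problems, let $\ell(x)=\ln(1+e^x)$ and $A\in\mathbb R^{n\times d}$. The two losses are

$$\mathcal L(\beta)=\sum_{i=1}^n\ell\big((A\beta)_i\big)\qquad\text{and}\qquad \mathcal L(\beta)=\|A\beta-y\|_1 .$$

In the first, the labels have been multiplied into the rows of $A$. We write $z(\beta)$ for $A\beta$ or $A\beta-y$, respectively. Logistic inputs are parametrized by the complexity measure of Munteanu et al. [15],

$$\mu(A)=\sup_{A\beta\ne0}\frac{\|(A\beta)^+\|_1}{\|(A\beta)^-\|_1}.$$

We consider logistic inputs with $\mu(A)\le\mu$. In bounds for $\ell_1$ regression, read $\mu=1$.

**Definition 1.** A *convex sketch* with $m$ rows is a random pair $(S,\Phi)$, drawn independently of the data, where $S\in\mathbb R^{m\times n}$ and $\Phi:\mathbb R^m\to\mathbb R$ is convex. It is *$\alpha$-accurate* if, for every input with $n$ rows and at most $d$ features, the following holds with probability at least $2/3$. The function $\beta\mapsto\Phi(Sz(\beta))$ has a minimizer, and every minimizer satisfies $\mathcal L(\beta)\le\alpha\min\mathcal L$.

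The definition includes weighted logistic losses, $\ell_1$ norms and sums of the largest coordinates, which are the objectives used in [3, 6, 13, 14, 17]. The best known constructions are due to Munteanu, Omlor and Woodruff [14]. They obtain the factor $1+1/c$ with $\tilde O(\mu d^{1+c})$ rows for $0<c\le1$, and the factor $1+\epsilon$ with $(\mu d\log(n)/\epsilon)^{O(1/\epsilon)}$ rows.

The exponential dependence on $1/\epsilon$ goes back to Indyk's $\ell_1$ sketch [6]. Munteanu and Omlor [12] regard it as likely necessary when the sketch is used directly, and cite lower bounds for embeddings as evidence. They avoid it by extracting a sample from the sketch before optimizing. To our knowledge, it has remained open whether sketch-and-solve itself can work with $\mathrm{poly}(d,\mu,\log n,1/\epsilon)$ rows, or reach a constant factor with $\tilde O(\mu d)$ rows. We show that it can do neither.

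### 1.1 Our contributions

**The optimal trade-off.** Up to lower-order terms, the best approximation factor of a convex sketch with $m$ rows is

$$\alpha=\frac{\log m}{\log(m/d)},\qquad\text{that is,}\qquad m=d^{\alpha/(\alpha-1)}. \tag{1}$$

For logistic regression this is the limit as $\mu$ grows. Our main result is the lower bound, Theorem 2, which matches the trade-off of [14] including its constant. Theorem 1 gives a short construction that attains (1) for every $\alpha>1$ with the success probability of Definition 1.

**Technique.** We build on two ideas of Dexter, Khanna, Raheel and Drineas [5]. The first is that logistic loss on large inputs is ReLU loss, which is half an $\ell_1$ norm plus a linear term. This lets one hard instance serve both problems. In that instance, one planted feature is $T$ times more useful than each of the others, and any good solution must give it a substantial coefficient.

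The second idea comes from their forward error analysis. At the optimum of a problem restricted to a subspace of the features, the gradient is orthogonal to the subspace, and its remaining component controls where the unrestricted optimum lies. We view the planted feature as many ordinary features whose coefficients are tied together, and we untie one of them. Symmetry limits how far its coefficient can move, which gives a lower bound on the gradient. A resampling argument then amplifies this bound by the factor in (1). The result contradicts first-order optimality whenever $T$ is smaller than that factor.

**Scope.** The lower bound is nontrivial when $d$ exceeds a fixed power of $\log m$ and $n$ exceeds a fixed power of $\mu m$. It does not apply to algorithms that build their objective after inspecting $SA$. Together with the polynomial bound of [12], it shows that such post-processing gives a superpolynomial saving.

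### 1.2 Related work

Oblivious $\ell_1$ subspace embeddings of constant distortion need $2^{\Omega(\sqrt d)}$ rows [18]. That bound does not carry over to regression, where $\mathrm{poly}(d)$ rows give a constant factor. Li, Woodruff and Yasuda [11] prove distortion $\Omega(\log d/\log m)$ for entrywise $\ell_1$ embeddings, which is informative only for $m<d$. Both results measure the sketch in the $\ell_1$ norm. Testing a sketch on vectors of many different sparsities, as we do, also appears in [18].

Lower bounds for arbitrary data structures that approximate the $\ell_1$ or logistic loss appear in [4, 5, 9, 10]. They are polynomial in $d$, $\mu$ and $1/\epsilon$, as they must be, since coresets of polynomial size exist.

## 2 Bounding the sketching dimension

Throughout, $\log$ has base two and $C$ is a sufficiently large absolute constant. We write $H(x)=-x\ln x-(1-x)\ln(1-x)$.

### 2.1 Upper bound

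**Theorem 1.** *For every $\alpha>1$ and $n\ge2$, both problems have an $\alpha$-accurate convex sketch with at most $C\mu\ln^4 n\cdot(Cd\ln^4n)^{\alpha/(\alpha-1)}$ rows.*

The proof is in Appendix A. For $\alpha\ge2$, this exponent already appears in [14], with an unspecified constant failure probability. Our construction combines heavy-tailed scaling [1, 6] with a sum of the largest buckets [3, 13].

### 2.2 A matching lower bound

**Theorem 2.** *Let $m\ge d\ge C$, and suppose that*

$$\rho:=\Big(1-\frac{C\log(\mu m)}{\log n}\Big)\frac{\log m}{\log(m/d)+C\log\log m}\ \ge1 .$$

*An $\alpha$-accurate convex sketch with $m$ rows for $\ell_1$ regression has $\alpha\ge\rho$. For logistic regression with $\mu\ge3$, it has*

$$\alpha\ge\Big(1-\frac2{\log^2m}\Big)\frac{H\big(\min\{\rho/(\mu-1),\,1/2\}\big)}{H\big(1/(\mu-1)\big)} .$$

We deduce Theorem 2 from a statement about random vectors. Let $\Lambda$ be the power of two with $\log m\le\Lambda<2\log m$. Given a positive integer $R\le\Lambda^3$, put

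$$\eta=\Lambda^{-3},\qquad D=\lfloor(d-2)/R\rfloor,\qquad N=RD .$$

Let $\nu$ be a symmetric distribution on $\mathbb R^m$. A *block of scale $q$* is the average of $2^q$ independent samples from $\nu$. Draw the following blocks independently:

- the *background* $Z_1,\dots,Z_N$, consisting of $D$ blocks of each scale $q=1,\dots,R$;
- one further block $U_q$ of each scale $q=1,\dots,R$.

The *planted feature* is $P=\frac1R\sum_qU_q$. For $T\ge1$ and a convex function $W:\mathbb R^m\times\mathbb R\to\mathbb R$, consider

$$\min_{\beta\in\mathbb R^{N+1}}\ W\Big(\beta_0P+\sum_{c=1}^N\beta_cZ_c,\ \ T\beta_0+\sum_{c=1}^N\beta_c\Big). \tag{2}$$

We say that (2) *succeeds* if it has a minimizer and every minimizer satisfies $\beta_0>\eta$ and $\|\beta\|_1<1$.

**Theorem 3.** *Let $m\ge d\ge C$ and*

$$1\le T\le T^*:=\Big(1-\frac{4\Lambda}R\Big)\frac{\log m}{\log(m/d)+130\log\Lambda}.$$

*For every $\nu$ and $W$, problem (2) succeeds with probability at most $0.65$.*

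We prove Theorem 3 in Section 3.

*Proof of Theorem 2.* Take $R=\min\{\Lambda^3,\lfloor(\log n)/4\rfloor\}$ and $n_1=800d^24^R$. Since $\rho\ge1$, we have $n>(\mu m)^C$, and so $n_1\le n/(2\mu\Lambda^2)$. Also $4\Lambda/R\le\max\{4\Lambda^{-2},40\log m/\log n\}$. For large $C$ this gives

$$\rho\le(1-\Lambda^{-2})T^*,\qquad T^*\le\Lambda .$$

Draw vectors $u_0,u_1,\dots,u_N\in\mathbb R^n$ exactly as $P,Z_1,\dots,Z_N$ were drawn, using samples $e_i-e_j$ with $i,j$ independent and uniform in $[n_1]$. For fixed $S$, the vectors $Su_c$ are distributed as in (2), where $\nu$ is the law of $S(e_i-e_j)$.

At most $4d2^R$ indices are drawn, so they are all distinct with probability at least $0.99$. In that case the positive and negative parts of $\sum_{c\ge0}\beta_cu_c$ each have $\ell_1$ norm $\|\beta\|_1$. For each problem, we now build an input from the $u_c$. If an $\alpha$-accurate sketch exists, averaging gives a fixed pair $(S,\Phi)$ such that, with probability at least $0.66$, the indices are distinct and the guarantee of Definition 1 holds. Write $s=T\beta_0+\sum_{c\ge1}\beta_c$.

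*$\ell_1$ regression.* Let $T=T^*$. Take the columns $u_c-u_0/T$ for $c\ge1$, and $y=-u_0/T$. This is the problem of minimizing $\|\sum_{c\ge0}\beta_cu_c\|_1=2\|\beta\|_1$ subject to $s=1$. Its optimum is $2/T$.

If $\alpha<\rho$, every $\alpha$-approximate solution has $\|\beta\|_1<1-\Lambda^{-2}$. Since $1=s\le\|\beta\|_1+T\beta_0^+$, it also has $\beta_0>\eta$. Set $W(z,s)=\Phi(z)+\lambda|s-1|$. There are finitely many possible inputs, so we can take $\lambda$ larger than the absolute value of a Lagrange multiplier for each solvable sketched problem. Then (2) has the same minimizers as the sketched problem. It succeeds with probability at least $0.66$, contradicting Theorem 3.

*Logistic regression.* Let $T=\min\{\rho,(\mu-1)/2\}$, $\kappa=T/(\mu-1)$ and $n_0=n-n_1$. Let $v$ be the indicator vector of the last $n_0$ coordinates. Take the columns $\kappa n_0u_0-Tv$ and $\kappa n_0u_c-v$ for $c\ge1$, so that

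$$A\beta=\kappa n_0\sum_{c\ge0}\beta_cu_c-sv .$$

The positive and negative parts of $A\beta$ both have norm between $\kappa n_0\|\beta\|_1$ and $(\kappa+T)n_0\|\beta\|_1$. Hence $\mu(A)\le1+T/\kappa=\mu$. Since $x^+\le\ell(x)\le x^++1$,

$$0\le\mathcal L(\beta)-n_0\big(\ell(-s)+\kappa\|\beta\|_1\big)\le n_1\le\Lambda^{-2}n_0H(\kappa/T).$$

For $0<x\le1/2$ we have $\min_s(\ell(-s)+xs)=H(x)$, attained at some $s\ge0$. Using only $\beta_0$ therefore gives $\min\mathcal L\le(1+\Lambda^{-2})n_0H(\kappa/T)$.

If $\alpha$ violates the claimed bound, every $\alpha$-approximate solution satisfies

$$\ell(-s)+\kappa\|\beta\|_1<(1-\Lambda^{-2})H(\kappa).$$

In particular $\|\beta\|_1<B:=H(\kappa)/\kappa$. Since $\|\beta\|_1\ge s-T\beta_0^+$, the left side is at least $H(\kappa)-\kappa T\beta_0^+$, and so $\beta_0>\eta B$. Thus (2), with $W(z,s)=\Phi(B\kappa n_0z-BsSv)$, succeeds with probability at least $0.66$. This again contradicts Theorem 3. ∎

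**Corollary 4.** *Let $d\to\infty$, with $\log n/\log d\to\infty$ and $\log n=d^{o(1)}$.*

1. *For fixed $\epsilon>0$, the least number of rows of a $(1+\epsilon)$-accurate convex sketch for $\ell_1$ regression is $d^{1+1/\epsilon+o(1)}$. The same holds for logistic regression if $\mu\to\infty$ and $\mu=d^{o(1)}$.*
2. *For fixed $\epsilon\le1/3$, logistic regression with $\mu=9$ needs more than $d^{1+1/(3\epsilon)}$ rows.*
3. *With $d\,\mathrm{polylog}(d)$ rows, $\alpha=\Omega(\log d/\log\log d)$ for $\ell_1$ regression, and for logistic regression with $\mu=\log^2d$.*

*Proof.* A sketch can be padded with zero rows. If $m=\lceil d^\theta\rceil$ with $\theta>1$ fixed, then $\rho\to\theta/(\theta-1)$. Part 1 follows from Theorems 1 and 2, since $H(\rho x)/H(x)\to\rho$ as $x\to0$.

For part 2, concavity gives $H(\rho/8)/H(1/8)\ge1+0.49(\rho-1)$ on $[1,2]$. This exceeds $1+\epsilon$ at $\rho=1+3\epsilon$.

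For part 3, we have $\rho=\Theta(\log d/\log\log d)$, and we use $x\ln(1/x)\le H(x)\le x\ln(e/x)$. ∎

## 3 Bounding the gradient at the sketched optimum

In this section we prove Theorem 3. We need two classical facts, each valid for any seminorm $\|\cdot\|$ on $\mathbb R^m$.

**Lemma 5** (Kleitman [8]; see [2, §4]). *If $\|x_1\|,\dots,\|x_k\|>1$ and the signs $\varepsilon_i$ are independent and uniform, then for every $y$,*

$$\Pr\Big[\big\|y+\textstyle\sum_i\varepsilon_ix_i\big\|\le1\Big]\le\binom k{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}.$$

**Lemma 6** (John [7]). *There is a Euclidean seminorm $|\cdot|$ with $|x|\le\|x\|\le\sqrt m\,|x|$. Consequently, independent symmetric random vectors $Y_i$ satisfy $\mathbb E\|\sum_iY_i\|^2\le m\sum_i\mathbb E\|Y_i\|^2$.*

Suppose, for a contradiction, that (2) succeeds with probability greater than $0.65$. Since $m\ge C$, the number $\Lambda$ is large. The condition $1\le T\le T^*$ implies

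$$T\le\Lambda,\qquad R>4\Lambda,\qquad d\ge\Lambda^{130},\qquad D\ge d/(2\Lambda^3)\ge\Lambda^{126}.$$

We may assume that $\nu$ has a density and that $W$ is differentiable and strongly convex. To see this, add Gaussian noise of covariance $\zeta^2I$ to each sample, convolve $W$ with a smooth probability density supported in a ball of radius $\zeta$, and add $\zeta\|\cdot\|_2^2$. As $\zeta\to0$, the objective converges locally uniformly for each realization. Success means that some point of the bounded open convex set $\{\beta_0>\eta,\|\beta\|_1<1\}$ has a smaller value than every point of its boundary. This property persists for small $\zeta$, so Fatou's lemma keeps the success probability above $0.65$.

Since $N+2\le m$, any $N+2$ independent random vectors with densities are almost surely linearly independent. In particular, (2) has a unique minimizer. Let $(g,-p)$ be the gradient of $W$ at the optimum. The first-order conditions are

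$$\langle g,Z_c\rangle=p\quad(1\le c\le N),\qquad\langle g,P\rangle=Tp. \tag{3}$$

### 3.1 Untying a piece of the planted feature

For $M=2^h$ with $0\le h<q$, split the samples of $U_q$ into $M$ equal groups. Then $U_q=\frac1M\sum_{i=1}^MV_i$, where the *pieces* $V_i$ are independent blocks of scale $q-h$.

**Lemma 7.** *For each piece $V$, the probability that (2) succeeds and $\langle g,V\rangle\le p$ is at most $\Lambda^6M/D$.*

*Proof.* Let $\theta=1/(RM)$, so that $P-\theta V$ is independent of $V$. Define

$$f(a,t,b)=W\Big(a(P-\theta V)+tV+\sum_cb_cZ_c,\ \ a(T-\theta)+t+\sum_cb_c\Big).$$

This function is almost surely strictly convex, and (2) is its restriction to the subspace $t=\theta a$. Let $(\hat a,\hat t,\hat b)$ be the unique minimizer of $f$ subject to $\eta\le a\le1$ and $|t|+\|b\|_1\le1$. In this problem, $V$ is exchangeable with the $D$ background blocks of scale $q-h$. Hence $\mathbb E|\hat t|\le1/(D+1)$.

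Suppose that (2) succeeds and $e:=\langle g,V\rangle-p\le0$. The optimum of (2) gives a feasible point $x^*$ with $t=\theta a$. By (3), $\nabla f(x^*)=(-\theta e,e,0)$. If $\hat t<\theta\hat a$, strict convexity would give

$$f(\hat a,\hat t,\hat b)>f(x^*)+e(\hat t-\theta\hat a)\ge f(x^*),$$

which is impossible. So $\hat t\ge\theta\eta$. By Markov's inequality, this has probability at most $RM/(\eta D)\le\Lambda^6M/D$. ∎

### 3.2 A seminorm that controls the gradient

For $x\in\mathbb R^m$, let $\tau(x)$ be the optimal value of (2) when $P$ is replaced by $x$ and $\beta_0$ is restricted to $[\eta,1]$. The minimum is attained, and the function $\tau$ depends only on the background.

If (2) succeeds, its optimal value is $\tau(P)$. By convexity and (3), any point feasible for $\tau(x)$ then has value at least $\tau(P)+\beta_0\langle g,x-P\rangle$. So, on success,

$$\tau(x)\le\tau(P)\quad\Longrightarrow\quad\langle g,x\rangle\le\langle g,P\rangle=Tp. \tag{4}$$

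By strict convexity, the inequality on the right is strict if $x\notin\mathrm{span}(P,Z_1,\dots,Z_N)$.

**Lemma 8.** *Put $\Gamma=\Lambda^5$. There are a seminorm $\|\cdot\|$, depending only on the background, and an event $\mathcal E$ of probability at least $0.1$, such that:*

1. *On $\mathcal E$, problem (2) succeeds, $p>0$, and $|\langle g,x\rangle|\le p\|x\|$ for all $x$.*
2. *$\nu\{x:\|x\|>t\}\le\Gamma/t$ for all $0<t\le2^R$.*

*Proof.* Given the background, let $\tau_0$ be the smallest $0.55$-quantile of $\tau(P)$. Put $Q=\{x:\tau(x)\le\tau_0,\ \tau(-x)\le\tau_0\}$. Since $P$ is symmetric, it lies in $Q$ with conditional probability at least $0.1$. Thus $Q$ has positive volume, and the gauge $\|\cdot\|_Q$ of its convex hull is a seminorm. Define $\|x\|=T\|x\|_Q$.

Let $\mathcal E$ be the event that (2) succeeds and $\tau(P)\ge\tau_0$. Its probability is at least $0.65+0.45-1$. On $\mathcal E$, (4) gives $|\langle g,x\rangle|\le Tp$ for all $x\in Q$. The inequality is strict for some $x$, because $Q$ lies in no proper subspace. This proves part 1.

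For part 2, keep the background fixed and write $U_q=2^{-q}\sum_ix_{q,i}$. Then $P$ is the sum of the independent symmetric vectors $x_{q,i}/(R2^q)$. Let $\bar k$ be the expected number of these vectors with $\|\cdot\|_Q>1$. Their actual number is below $\bar k/2$ with probability at most $4/\bar k$. Conditioning on the samples up to sign and using Lemma 5,

$$0.1\le\Pr[\|P\|_Q\le1]\le4/\bar k+\sqrt{2/\bar k}.$$

Hence $\bar k\le300$. It follows that $\nu\{\|x\|>RT2^q\}\le300\cdot2^{-q}$ for $1\le q\le R$, and this bound is trivial for $q\le0$. Rounding $t$ down to the form $RT2^q$ gives $\nu\{\|x\|>t\}\le600RT/t\le\Gamma/t$. ∎

On $\mathcal E$, we call $\pi(x)=\langle g,x\rangle/p$ the *price* of $x$. It is linear, $|\pi(x)|\le\|x\|$, and $\pi(P)=T$. We will show that $\pi(P)>T^*$ for some outcome in $\mathcal E$.

We first record some moment bounds, which hold conditionally on the background. For $0<t_0\le t\le2^R$, integrating the tail bound gives

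$$\mathbb E_\nu\big[\|x\|^2;\|x\|\le t\big]\le2\Gamma t,\qquad\mathbb E_\nu\big[\|x\|;t_0<\|x\|\le t\big]\le\Gamma(1+\ln(t/t_0)).$$

Let $V$ be an average of $k$ samples. Let $V^{\le t}$ be the same average, with every sample of seminorm greater than $t$ replaced by zero. By Lemma 6,

$$\mathbb E\|V^{\le t}\|^2\le2\Gamma mt/k. \tag{5}$$

For $t=\Lambda^{25}k\le2^R$ we have the sharper bounds

$$\mathbb E\big(1+\|V^{\le t}\|\big)\le\Lambda^7,\qquad\mathbb E\big(1+\|V^{\le t}\|\big)^2\le\Lambda^{32}. \tag{6}$$

To prove them, split at $t_0=k/m$. By (5), $\mathbb E\|V^{\le t_0}\|^2\le2\Gamma$. By the triangle inequality, $\|V^{\le t}-V^{\le t_0}\|$ is bounded by an average of independent nonnegative variables. That average has mean at most $\Gamma(1+\ln(\Lambda^{25}m))\le2\Lambda^6$ and variance at most $2\Gamma t/k=2\Lambda^{30}$. This gives (6).

### 3.3 Comparing prices across scales

A sample $x$ of $U_q$ has *depth* $j\in\mathbb Z$ if $2^{-j-1}<2^{-q}\|x\|\le2^{-j}$, and depth $\infty$ if $\|x\|=0$. Let $X_q(j)$ be the sum of $2^{-q}\pi(x)$ over the samples of $U_q$ of depth $j$. Define $X_q({\ge}j)$ and $X_q({<}j)$ in the same way. Set $\delta=\Lambda^{-4}$ and

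$$J_0=31\log\Lambda,\qquad J_1=\lfloor\log D\rfloor-89\log\Lambda,\qquad J_2=\lceil\log m\rceil+31\log\Lambda .$$

These are integers with $J_0<J_1<J_2$ and $J_2-J_0\le\Lambda$. We say that a statement *holds typically* if the probability that $\mathcal E$ occurs and the statement fails is at most $\Lambda^{-6}$.

The next lemma shows that the depths between $J_1$ and $J_2$ already contribute at least about $1$ to the price.

**Lemma 9.** *For each $q$ with $\Lambda<q\le R$, each of the following holds typically:*

$$X_q({\ge}J_1)\ge1-\delta,\qquad X_q({<}J_0)\ge-\delta,\qquad|X_q({\ge}J_2)|\le\delta .$$

*Proof.* For the third claim, (5) with $t=2^{q-J_2}$ gives $\mathbb E\|U_q^{\le t}\|^2\le2\Lambda^{-26}$. Markov's inequality then applies.

For the other two, take $J\in\{J_0,J_1\}$ and split $U_q$ into $M=\Lambda^{25}2^J$ pieces. This is possible because $M\le D<2^q$. Each piece has $k=2^q/M$ samples. With $t=2^{q-J}=\Lambda^{25}k$,

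$$X_q({\ge}J)=\frac1M\sum_i\pi(V_i^{\le t}).$$

Let $\mathcal H_i$ be the event that $V_i$ contains a sample of seminorm greater than $t$. Conditioning a given sample to be that large deletes it from $V_i^{\le t}$. By Jensen's inequality, deleting an independent symmetric term does not increase the expected seminorm. A union bound over the samples and (6) give

$$\mathbb E\big[(1+\|V_i^{\le t}\|)\mathbf 1_{\mathcal H_i}\big]\le k\cdot\frac\Gamma t\cdot\Lambda^7=\Lambda^{-13}. \tag{7}$$

Let $\mathcal N_i=\mathcal E\cap\{\pi(V_i)\le1\}$. By Lemma 7, $\Pr[\mathcal N_i]\le\Lambda^6M/D$.

Take $J=J_1$, so that $\Pr[\mathcal N_i]\le\Lambda^{-58}$. On $\mathcal E$,

$$\pi(V_i^{\le t})\ge1-(1+\|V_i^{\le t}\|)(\mathbf 1_{\mathcal H_i}+\mathbf 1_{\mathcal N_i}).$$

By (6), (7) and Cauchy–Schwarz, the subtracted term has expectation at most $2\Lambda^{-13}$. Averaging over $i$ and applying Markov's inequality proves the first claim.

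Now take $J=J_0$, so that $M=\Lambda^{56}$. The probability that some $\mathcal N_i$ occurs is at most $\Lambda^6M^2/D\le\Lambda^{-8}$. If $\mathcal E$ occurs and no $\mathcal N_i$ does, every piece has positive price. Then

$$\pi(V_i-V_i^{\le t})\ge-\|V_i^{\le t}\|\mathbf 1_{\mathcal H_i}.$$

Averaging over $i$ and using (7) with Markov's inequality proves the second claim. ∎

The second step shows that samples of a given seminorm contribute at least as much at a smaller scale, where each of them has more weight.

**Lemma 10.** *Let $1\le q\le R$ and $j\ge J_0$. Then $X_q(j)\ge-\delta$ holds typically. For each $h\ge1$ with $q+h\le R$, so does*

$$X_q(j)\ge X_{q+h}(j+h)-\delta .$$

*Proof.* We use the exchangeability argument behind permutation tests. Let $\lambda=\Lambda^{-7}$, and let $\mathcal G$ be a $\sigma$-field that determines the background. Resample $P'$ from the conditional law of $P$ given $\mathcal G$. Write $\mathbb E'$ and $\mathrm{Var}'$ for moments over this resampling, with $\pi$ held fixed. We claim that on $\mathcal E$, outside an event of probability at most $\lambda$,

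$$\mathbb E'\,\pi(P'-P)\le\sqrt{\mathrm{Var}'\,\pi(P')/\lambda}. \tag{8}$$

Let $F$ be the conditional distribution function of $\tau(P)$ given $\mathcal G$. If (8) fails on $\mathcal E$, then Chebyshev's inequality gives $\Pr'[\pi(P')\le\pi(P)]\le\lambda$. By (4), this implies $F(\tau(P))\le\lambda$. That event has probability at most $\lambda$, which proves the claim.

Put $l=q-j$, and call a sample *marked* if $2^{l-1}<\|x\|\le2^l$. Marked samples have depth $j$ in $U_q$ and depth $j+h$ in $U_{q+h}$. Let $k$ and $k'$ be their numbers in these two blocks, and let $r=2^{-h}$. Given the background, $k$ and $k'$ are independent binomial variables with

$$\mathbb Ek=r\,\mathbb Ek'\le K:=2\Gamma2^j .$$

Hence each of the bounds

$$k\le K/\lambda,\qquad|k-rk'|\le\sqrt{2K/\lambda} \tag{9}$$

fails with probability at most $\lambda$. Since $j\ge J_0$, we also have $2^{-j}\sqrt K/\lambda\le2\Lambda^{-6}\le\delta/2$.

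For the first statement, resample the signs of the marked samples of $U_q$. The variable $R\,\pi(P'-P)$ has mean $-X_q(j)$ and variance at most $k4^{-j}$. By (8) and (9), $-X_q(j)\le2^{-j}\sqrt K/\lambda\le\delta$.

For the second statement, permute the $k+k'$ marked samples of the two blocks uniformly among their positions. This is a conditional resampling, because the samples are i.i.d. and the marking rule depends only on the background. Let $\sigma$ and $\sigma'$ be the sums of the prices of the marked samples in $U_q$ and $U_{q+h}$. Let $\tilde\sigma$ be the value of $\sigma$ after the permutation. Then

$$R\,\pi(P'-P)=2^{-q}(1-r)(\tilde\sigma-\sigma).$$

Sampling without replacement gives $\mathrm{Var}'\,\tilde\sigma\le k4^l$. So (8) yields $\mathbb E'\tilde\sigma-\sigma\le2^l\sqrt{k/\lambda}$.

There is nothing to prove if $k+k'=0$. Otherwise $\mathbb E'\tilde\sigma=k(\sigma+\sigma')/(k+k')$, and therefore

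$$r\sigma'-\sigma=(1+r)(\mathbb E'\tilde\sigma-\sigma)-(k-rk')\frac{\sigma+\sigma'}{k+k'}\le2^l\Big(\tfrac32\sqrt{k/\lambda}+|k-rk'|\Big).$$

By (9), the right side is at most $2^{l+1}\sqrt K/\lambda$. Hence

$$X_{q+h}(j+h)-X_q(j)=2^{-q}(r\sigma'-\sigma)\le\delta .\qquad∎$$

### 3.4 Proof of Theorem 3

We apply Lemma 9 for every $q>\Lambda$, and Lemma 10 for all scales and all depths in $[J_0,J_2)$. We also apply Lemma 7 with $M=1$, which shows that $\pi(U_q)>0$ holds typically. These are $O(\Lambda^5)$ statements in total. Since $\Pr[\mathcal E]\ge0.1$ and $\Lambda$ is large, some outcome in $\mathcal E$ satisfies all of them. Fix that outcome.

Put $w=J_2-J_1$ and $Y(j)=\frac1R\sum_{q=\Lambda+1}^RX_q(j)$. By Lemma 9,

$$\sum_{j'=J_1}^{J_2-1}X_q(j')\ge1-2\delta\qquad\text{for every }q>\Lambda. \tag{10}$$

Let $J_0\le j<J_1\le j'<J_2$, and put $h=j'-j\le\Lambda$. For each $q'\in(2\Lambda,R]$, Lemma 10 gives $X_{q'-h}(j)\ge X_{q'}(j')-\delta$. Each remaining term $X_q(j)$ in $Y(j)$ is at least $-\delta$. Thus

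$$Y(j)\ge\frac1R\sum_{q'=2\Lambda+1}^RX_{q'}(j')-\delta .$$

Averaging over the $w$ choices of $j'$ and using (10),

$$Y(j)\ge\Big(1-\frac{2\Lambda}R\Big)\frac{1-2\delta}w-\delta\qquad(J_0\le j<J_1).$$

We now add these bounds to (10), and use Lemma 9 for the depths outside $[J_0,J_2)$:

$$
\begin{aligned}
T=\frac1R\sum_{q=1}^R\pi(U_q)&\ge\sum_{j=J_0}^{J_2-1}Y(j)-2\delta\\
&\ge\Big(1-\frac{2\Lambda}R\Big)(1-2\delta)\frac{J_2-J_0}w-(\Lambda+2)\delta\\
&>\Big(1-\frac{4\Lambda}R\Big)\frac{J_2-J_0}w .
\end{aligned}
$$

The last step uses $J_2-J_0\ge w$ and $(\Lambda+4)\delta<2\Lambda/R$. Finally, $J_2-J_0\ge\log m$ and $w\le\log(m/d)+123\log\Lambda+3$. So $T>T^*$, a contradiction. ∎

## 4 Future work

For logistic regression with a fixed $\mu\ge9$, we have shown that the exponent of $d$ is $\Theta(1/\epsilon)$ for small $\epsilon$, but its leading constant as a function of $\mu$ remains open. Our argument also leaves open the dependence on $\epsilon$ when $d$ is constant, and the case of success probability at most $1/2$.

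## References

[1] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

[2] B. Bollobás. *Combinatorics*. Cambridge University Press, 1986.

[3] K. L. Clarkson and D. P. Woodruff. Sketching for M-estimators: a unified approach to robust regression. *SODA*, 2015.

[4] G. Dexter, P. Drineas, and R. Khanna. The space complexity of approximating logistic loss. arXiv:2412.02639, 2024.

[5] G. Dexter, R. Khanna, J. Raheel, and P. Drineas. Feature space sketching for logistic regression. arXiv preprint, March 2023.

[6] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 53(3), 2006.

[7] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

[8] D. J. Kleitman. On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. *Advances in Mathematics*, 5, 1970.

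[9] Y. Li. A near-optimal lower bound for $\ell_p$-subspace embeddings. arXiv:2608.14201, 2026.

[10] Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM Journal on Computing*, 50(4), 2021.

[11] Y. Li, D. P. Woodruff, and T. Yasuda. Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing. *COLT*, 2021.

[12] A. Munteanu and S. Omlor. Turnstile $\ell_p$ leverage score sampling with applications. arXiv:2406.00339, 2024.

[13] A. Munteanu, S. Omlor, and D. P. Woodruff. Oblivious sketching for logistic regression. *ICML*, 2021.

[14] A. Munteanu, S. Omlor, and D. P. Woodruff. Almost linear constant-factor sketching for $\ell_1$ and logistic regression. *ICLR*, 2023. arXiv:2304.00051.

[15] A. Munteanu, C. Schwiegelshohn, C. Sohler, and D. P. Woodruff. On coresets for logistic regression. *NeurIPS*, 2018.

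[16] T. Sarlós. Improved approximation algorithms for large matrices via random projections. *FOCS*, 2006.

[17] C. Sohler and D. P. Woodruff. Subspace embeddings for the $L_1$-norm with applications. *STOC*, 2011.

[18] R. Wang and D. P. Woodruff. Tight bounds for $\ell_p$ oblivious subspace embeddings. *SODA*, 2019.

## A Proofs for Section 2

**Proof of Theorem 1.** Put

$$L=\ln n,\qquad k_0=\lceil dL^4\rceil,\qquad k=\big\lceil(e^{40}k_0)^{\alpha/(\alpha-1)}\big\rceil,\qquad r=\lceil\mu kL^4\rceil .$$

If $n\le3r$, or if $n$ is bounded by an absolute constant, take $S=I$ and let $\Phi$ be the original loss. So assume that $n>3r$ and that $L$ is large.

*The sketch.* For $j\in[r]$ and $i\in[n]$, draw independent $\xi_{ji}$ with $\Pr[\xi_{ji}>t]=1/t$ for $t\ge1$. For $\ell_1$ regression let $Y_j(z)=|\sum_i\xi_{ji}z_i|$. For logistic regression let

$$Y_j(z)=\Big(\sum_{i:\,\xi_{ji}\le n}\xi_{ji}z_i\Big)^++\sum_{i:\,\xi_{ji}>n}\xi_{ji}\,\ell(z_i).$$

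Let $\Psi(z)$ be the sum of the $k$ largest $Y_j(z)$. Then $\Psi(z)=\Phi(Sz)$ for a convex $\Phi$. The matrix $S$ has one row for each $j$ and, in the logistic case, one more for each pair with $\xi_{ji}>n$. It has at most $3r$ rows except with probability $1/r$. In that exceptional case we use the zero sketch and count a failure.

Fix $z=z(\beta)$ with $F=\mathcal L(\beta)>0$, and let $a_i$ be the loss of coordinate $i$. Put $c_i=|z_i|$ for $\ell_1$ regression and $c_i=|z_i|+\ln2$ for logistic regression. Then $a_i\le c_i$ and

$$G:=\sum_ic_i\le5\mu F .$$

In the logistic case, this follows from $\|z\|_1\le(1+\mu)F$ and $n\ln2\le F+\|z\|_1$. The bound also shows that $\min\mathcal L$ is attained.

For $x\ge G$, concavity of the logarithm gives

$$\mathbb E\sum_i\xi_{ji}c_i\mathbf 1[\xi_{ji}c_i\le x]=\sum_ic_i\ln\frac x{c_i}\le G\ln\frac{nx}G. \tag{11}$$

The same holds with $(a_i,F)$ in place of $(c_i,G)$. Put $\theta=rF/k$.

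*Upper estimate for a fixed vector.* We have $Y_j\le\sum_i\xi_{ji}a_i$. Each of the following holds with probability at least $0.95$.

- No term $\xi_{ji}a_i$ exceeds $20rF$.
- The terms in $(\theta,20rF]$ sum to at most $rF(\ln(20k)+20)$. Indeed, their sum has mean $rF\ln(20k)$ and variance at most $20r^2F^2$.
- The terms that are at most $\theta$ contribute at most $7rF$ to any $k$ of the $Y_j$. Indeed, by (11), their sum for one $j$ has second moment at most $\theta F+F^2\ln^2(nr/k)\le2\theta F$. Markov's inequality and Cauchy–Schwarz then give the bound $\sqrt{40kr\theta F}\le7rF$.

So with probability at least $0.85$,

$$\Psi(z)\le rF(\ln k+30). \tag{12}$$

*Lower estimate for a fixed vector.* Fix $j$ and $t\ge\theta/2$, and let $x=t/L$. Then $G/x\le10/L^3$. By (11) and a union bound over the terms exceeding $x$,

$$\Pr\Big[\sum_i\xi_{ji}c_i>x\Big]\le\frac Gx\ln\frac{enx}G\le\frac1L .$$

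For each $i$, consider the event that $\xi_{ji}a_i>t+2x$ and $\sum_{i'\ne i}\xi_{ji'}c_{i'}\le x$. These events are disjoint, and each implies $Y_j>t$. In the logistic case with $\xi_{ji}\le n$, this uses $\xi_{ji}z_i^+\ge\xi_{ji}a_i-n\ln2$ and $n\ln2\le G\le x$. Summing their probabilities gives

$$\Pr[Y_j>t]\ge(1-3/L)F/t .$$

For $k_0\le h\le k$, the expected number of $Y_j$ above $(1-4/L)rF/h$ is therefore at least $(1+1/L)h$. By the Chernoff bound, at least $h$ of them exceed this value, except with probability $e^{-h/(4L^2)}$. Summing over $h$ and using $\ln k\le L$, we get

$$\Psi(z)\ge rF\big(\ln(k/k_0)-4\big) \tag{13}$$

except with probability $ne^{-dL^2/4}$.

*All vectors.* Let $z^*$ be an optimal residual, and suppose first that its loss $F^*$ is positive. Let $\mathcal Z=\{z(\beta):\mathcal L(\beta)=\alpha F^*\}$. This set lies in an $\ell_1$ ball of radius $5\mu\alpha F^*$ in a subspace of dimension at most $d+1$. It therefore contains an $\ell_1$ net of radius $\alpha F^*/(20rn)$ and size at most $(1+200\mu rn)^{d+1}\le n^{8d}$.

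With probability at least $0.99$, (13) holds on the whole net. With probability at least $0.95$, all $\xi_{ji}$ are at most $20rn$, and then $\Psi$ is $20r^2n$-Lipschitz in the $\ell_1$ norm. On these events and the event (12) for $z^*$, every $z\in\mathcal Z$ satisfies

$$\Psi(z)\ge\alpha rF^*\big(\ln(k/k_0)-5\big)>rF^*(\ln k+30)\ge\Psi(z^*),$$

where the strict inequality follows from the choice of $k$. The segment from $z^*$ to any residual of loss greater than $\alpha F^*$ crosses $\mathcal Z$. By convexity, every such residual has sketched value greater than $\Psi(z^*)$. The remaining residuals form a compact set. So a minimizer exists, and every minimizer has loss at most $\alpha F^*$.

The case $F^*=0$ occurs only for $\ell_1$ regression. There, the same net argument on $\{\mathcal L=1\}$, together with homogeneity, shows that $\Psi$ is positive on every nonzero residual.

In both cases, the total failure probability is less than $1/3$. ∎
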